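\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\prc}{\mathrm{prec}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Predict When, Not Where: An Approximation Scheme for\\ Precedence Constraints from a Noisy Greedy Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A schedule on parallel machines can be predicted by listing its jobs by start time (the greedy-based encoding) or machine by machine (the order-based encoding). Bampis, Escoffier, Fotakis, Mitropoulos and Xefteris showed that, for recovering an exact optimum, the first list tolerates essentially no noise, while the second often tolerates a displacement of $\bigO(\log n)$ positions per job. We ask which list should be predicted when a near-optimal schedule suffices, and show that under precedence constraints the ranking is reversed. Given a greedy-based encoding with displacement $\bigO(\log n)$, we obtain a polynomial-time approximation scheme for the makespan and for the total weighted completion time, with arbitrary precedence constraints, processing times, release times and number of machines. Without predictions, no makespan ratio below $2$ is possible unless $\mathrm{P}=\mathrm{NP}$. We prove that this barrier remains when an order-based encoding with constant displacement is given. We also show that a greedy-based encoding with displacement one leaves makespan minimization strongly NP-hard, so our scheme cannot be made fully polynomial.
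\end{abstract}

\section{Introduction}

A \emph{learning-augmented algorithm} receives, together with its input, a prediction that may contain errors. The model was developed for online problems~\cite{LV}, and is now also used against computational hardness. There, the prediction is a noisy description of an optimal solution. It can improve approximation ratios, as for Max-Cut~\cite{maxcut}, and it can make NP-hard permutation problems solvable in polynomial time~\cite{perm}. In offline scheduling, predicted assignments of jobs to machines give improved guarantees for unrelated machines~\cite{baba} and for restricted assignment~\cite{xefteris}. Both of these results concern independent jobs.

Precedence constraints are a natural target for predictions, because the limits of approximation without them are known. Graham's list scheduling~\cite{graham} is a $2$-approximation for $P\mid\prc\mid C_{\max}$. Lenstra and Rinnooy Kan~\cite{LRK} proved that any ratio below $4/3$ is NP-hard. Svensson~\cite{svensson} raised this bound to $2$ under the Bansal--Khot variant of the Unique Games Conjecture~\cite{BK}, and Jansen and Ohnesorge~\cite{JO} recently obtained it assuming only $\mathrm{P}\neq\mathrm{NP}$. For $P\mid\prc\mid\sum w_jC_j$, Li~\cite{li} achieved the ratio $2+2\ln2+\eps$, and the Bansal--Khot variant excludes ratios below $2$ even on one machine~\cite{BK}. With arbitrary processing times, approximation schemes are known for special orders, such as those of bounded width~\cite{GKM}.

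Our starting point is the work of Bampis, Escoffier, Fotakis, Mitropoulos and Xefteris~\cite{source}, who compare ways of encoding a predicted schedule. Two of their encodings are orderings of the jobs. The \emph{greedy-based encoding} is the order in which a greedy rule should start them. The \emph{order-based encoding} lists the jobs of the first machine, then those of the second, and so on. A prediction is \emph{$k$-perturbed} if each job lies within $k$ positions of its place in the encoding of an optimal schedule. They prove that a $1$-perturbed greedy-based encoding leaves $P2\mid\mid C_{\max}$ weakly NP-hard, whereas an $\bigO(\log n)$-perturbed order-based encoding makes $P\mid\mid C_{\max}$ polynomial. Under precedence constraints, the latter gives a pseudopolynomial algorithm for a fixed number of machines, but the problem is NP-hard for $k=2$ when the number of machines is part of the input.

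These results are about exact recovery, and they leave $P\mid\prc\mid C_{\max}$ hard under both encodings. We therefore ask: \emph{which encoding, if either, allows one to beat the factor~$2$?} The answer is the greedy-based one, and it reduces the factor to $1+\eps$.

\smallskip\noindent\textbf{Our Contribution.}
We first show that order-based predictions do not help. With $k=2$ and unit jobs, it is NP-hard to distinguish makespan $3$ from makespan $4$ (Theorem~\ref{thm:43}). We then show that, on instances of bounded height, an order-based prediction with constant displacement can be manufactured without knowing anything about the optimum (Theorem~\ref{thm:transfer}). Together with~\cite{JO}, this excludes the ratio $2-\eps$ for some constant $k=k(\eps)$.

Our main result is an approximation scheme for greedy-based predictions (Theorem~\ref{thm:ptas}). For both $P\mid r_j,\prc\mid C_{\max}$ and $P\mid r_j,\prc\mid\sum w_jC_j$, it computes a $(1+\eps)$-approximation in time
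\[
(n\cdot2^k)^{\bigO(\eps^{-2}\log(2/\eps))}\cdot\mathrm{poly}(|I|),
\]
where $|I|$ is the input length. This is polynomial for $k=\bigO(\log n)$. In particular, it suffices to be told for each pair of jobs which one starts first, with the answers independently correct with probability $0.51$ (Corollary~\ref{cor:noisy}). To our knowledge, this is the first use of noisy predictions to beat the factor $2$ for $P\mid\prc\mid C_{\max}$.

A $k$-perturbed ordering leaves only $\bigO(n\cdot2^{2k})$ candidates for the set of jobs started by any given time. This observation underlies the dynamic programs of~\cite{balas,BM,perm,source}. Here it is not enough, since a state must also record the remaining times of up to $m$ running jobs. Standard time stretching and rounding, as in~\cite{afrati}, reduces this information to $\bigO(\eps^{-1}\log n)$ prefixes of the ordering, which gives quasi-polynomially many states. We reach polynomial time in two steps. First, we show that the dynamic program may skip an $\eps$-fraction of the time axis, because list scheduling bridges any gap at a constant multiple of its length. (Related ways of inserting jobs into a paused schedule appear in~\cite{LR} and~\cite[Lemma~6]{JO}.) Second, we round the prefixes so that their description lengths telescope over the scales when averaged over time. At all but an $\eps$-fraction of the times, the whole state then has a description of $\bigO_\eps(k+\log n)$ bits.

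Finally, we show that $P\mid\mid C_{\max}$ with a $1$-perturbed greedy-based encoding is strongly NP-hard (Theorem~\ref{thm:strong}), which rules out a fully polynomial scheme. Table~\ref{tab:results} collects the results.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c||c|c}
Encoding & $P\mid\mid C_{\max}$, exact & $P\mid\prc\mid C_{\max}$, approximate\\
\hline\hline
Order-based & Polynomial for $k=\bigO(\log n)$ \cite{source} & No ratio below $4/3$ for $k=2$, Thm.~\ref{thm:43}\\
 & & No ratio $2-\eps$ for $k=k(\eps)$, Cor.~\ref{cor:two}\\
\hline
Greedy-based & Strongly NP-hard for $k=1$, Thm.~\ref{thm:strong} & PTAS for $k=\bigO(\log n)$, Thm.~\ref{thm:ptas}\\
\hline
\end{tabular}
\caption{The two encodings compared. The lower bounds assume $\mathrm{P}\neq\mathrm{NP}$.}
\label{tab:results}
\end{table}

Every schedule produced by our scheme is feasible, whatever the prediction. As in~\cite{source}, one can run a classical approximation algorithm alongside it and keep the better output, which preserves the classical guarantee when the prediction is wrong.

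Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:order} treats order-based predictions. Section~\ref{sec:ptas}, which can be read independently of Section~\ref{sec:order}, presents the approximation scheme, and Section~\ref{sec:limits} discusses its limits. Two reductions are given in the appendix.

\section{Preliminaries}
\label{sec:prelim}

An instance consists of $m$ identical machines, a set $J$ of $n\ge2$ jobs and a partial order $\prec$ on $J$. Job $j$ has an integer processing time $p_j\ge1$, release time $r_j\ge0$ and weight $w_j\ge0$. A schedule runs each job $j$ in an interval $[s_j,C_j)$ with $C_j=s_j+p_j$. It is \emph{feasible} if $s_j\ge r_j$ for all $j$, $C_i\le s_j$ whenever $i\prec j$, and no point lies in more than $m$ of the intervals. The last condition holds exactly when the jobs can be assigned to machines.

The \emph{height} of an instance is the largest number of jobs in a chain. For unit jobs, rounding all start times down preserves feasibility, so we assume that each job occupies a \emph{slot} $[t-1,t)$, called slot $t$. Without release times, list scheduling has makespan at most $\sum_jp_j/m$ plus the largest total processing time of a chain~\cite{graham}. We write $x^+=\max\{x,0\}$, and logarithms are binary.

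\begin{definition}[Encodings]\label{def:enc}
A \emph{greedy-based encoding} of a schedule is an ordering of the jobs by non-decreasing start time. Given also an assignment to machines, the \emph{order-based encoding} sorts the jobs by machine index and then by start time. An ordering $\sigma$ is a \emph{$k$-perturbed} encoding of the schedule if, for some encoding $\sigma^*$ of that type, the positions of each job in $\sigma$ and $\sigma^*$ differ by at most $k$.
\end{definition}

A greedy-based encoding $\sigma^*$ is decoded by taking the jobs in order and starting each at the earliest feasible time that is not before the previous start. For independent jobs without release times, this is the rule of~\cite{source}, which assigns each job to the first available machine. Our definition is its extension to precedence constraints and release times.

If $\sigma^*$ encodes a feasible schedule $S$, then decoding it delays no job. Indeed, suppose that the jobs before $j$ are not delayed, and consider the start time of $j$ in $S$. All of these jobs have started, the predecessors of $j$ have finished, and the jobs still running are also running in $S$, so a machine is free. The decoded schedule is again encoded by $\sigma^*$, and it ends by time
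\[
U=\max_jr_j+\sum_jp_j .
\]

An algorithm is a \emph{$\rho$-approximation with a $k$-perturbed encoding} if it returns a feasible schedule of value at most $\rho\cdot\OPT$ whenever it is given a $k$-perturbed encoding of an optimal schedule.

\section{Hardness of approximation for order-based predictions}
\label{sec:order}

In this section all jobs have unit length and there are no release times. Our first result strengthens the NP-hardness proved in~\cite{source} for $k=2$ to a constant gap. Its proof is in Appendix~\ref{app:43}.

\begin{theorem}\label{thm:43}
Given an instance of $P\mid\prc,p_j=1\mid C_{\max}$ and a $2$-perturbed order-based encoding of an optimal schedule, it is NP-hard to decide whether the optimal makespan is $3$ or $4$.
\end{theorem}

To reach the factor $2$, we reduce from the preemptive problem without predictions. We replicate the jobs and arrange the replicas in blocks of constant size. Whatever the optimal schedule is, a typical block is spread over time in the same way as the whole job set. Each block can therefore be given its own machines with little waste, and listing the blocks one after another is a valid prediction.

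\begin{theorem}\label{thm:transfer}
For every integer $h\ge1$ and every $\eta\in(0,1]$ there is a constant $k$ with the following property. If $P\mid\prc,p_j=1\mid C_{\max}$ has a polynomial-time $\rho$-approximation with a $k$-perturbed order-based encoding, then $P\mid\prc,\mathrm{pmtn},p_j=1\mid C_{\max}$ on instances of height at most $h$ has a polynomial-time $(1+\eta)\rho$-approximation without predictions.
\end{theorem}

\begin{proof}
Consider a preemptive instance $I$ with optimum $\OPT$. If $n>mh/\eta$, list scheduling has makespan at most $n/m+h\le(1+\eta)\OPT$. Otherwise, with $H=\lceil2h/\eta\rceil$, we have $n\le mH$ and $1\le\OPT\le H$. Choose an integer $R$ with $(R+2)(R+3H)\le(1+\eta)R^2$, and let $k=R^4$.

\paragraph{Construction.}
Replace each job $j$ by $R$ chains of $R$ unit \emph{pieces} each. If $i\prec j$, all pieces of $i$ precede all pieces of $j$. There are $n_1=R^2n$ pieces. For each of the $n_1^k$ ordered $k$-tuples of pieces, create a \emph{block} of $k$ unit jobs, one \emph{clone} of each entry. Every piece then has $L=kn_1^{k-1}$ clones. A clone precedes another whenever their pieces do.

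For an integer $T$, the instance $I_T$ consists of all the clones and a separate chain of $T$ unit jobs, on $m'=L(Rm+2n)+1$ machines. The ordering $\sigma$ lists this chain and then the blocks, one after another.

\paragraph{The prediction is valid for $T=\lceil(R+1)\OPT\rceil$.}
Stretch an optimal schedule of $I$ by the factor $R+1$, and let $x_{j,t}\in[0,1]$ be the processing that $j$ receives in slot $t$. For each $j$, reset the first nonzero $x_{j,t}$ to zero. Now $\sum_tx_{j,t}\ge R$, and if $i\prec j$, every slot used by $i$ is strictly earlier than every slot used by $j$.

List the pieces of $j$ in round-robin order over its $R$ chains, and run the next $\lceil Rx_{j,t}\rceil$ of them in slot $t$, until none is left. Consecutive pieces of a chain are $R$ apart in this list, so they receive different slots. All precedence constraints hold, and each of the $T$ slots contains at most $Rm+n$ pieces. Put every clone in the slot of its piece.

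For a uniformly random block, let $Y_t$ be the number of its clones in slot $t$. The vector $(Y_t)_t$ is multinomial, with $\mathbb{E}Y_t\le k(Rm+n)/n_1$ and $\sum_t\mathrm{Var}\,Y_t\le k$. Hence
\[
\mathbb{E}\max_tY_t\le\frac{k(Rm+n)}{n_1}+\mathbb{E}\Big(\sum_t(Y_t-\mathbb{E}Y_t)^2\Big)^{1/2}\le\frac{k(Rm+n)}{n_1}+\sqrt k .
\]
Give the first machine to the separate chain, and give each block in turn $\max_tY_t$ machines of its own. The blocks use at most $L(Rm+n)+Ln_1/\sqrt k=m'-1$ machines. This schedule has makespan $T$, so it is optimal because of the chain. Its order-based encoding differs from $\sigma$ only inside blocks, so $\sigma$ is $k$-perturbed.

\paragraph{Recovering a schedule of $I$.}
Run the assumed algorithm, up to its time bound, on $(I_T,\sigma)$ for every $T\le(R+2)H$, and keep the shortest feasible output. It uses at most $\rho(R+2)\OPT$ slots. Let $y_{j,t}$ count the clones of pieces of $j$ in slot $t$. Then
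\[
\sum_ty_{j,t}=LR^2,\qquad y_{j,t}\le LR,\qquad\sum_jy_{j,t}\le m'\le Lm(R+3H).
\]
Replace slot $t$ by an interval of length $(R+3H)/R^2$, in which each job $j$ is processed for $y_{j,t}/(LR^2)$ time units. This fits on $m$ machines by McNaughton's wrap-around rule~\cite{mcn}. The result is a feasible preemptive schedule of $I$ with makespan at most $\rho(R+2)(R+3H)R^{-2}\,\OPT\le(1+\eta)\rho\,\OPT$.
\end{proof}

\begin{theorem}[\cite{JO}, building on \cite{BN}]\label{thm:JO}
For every $\eps\in(0,1)$ there is an $h$ such that it is NP-hard to approximate $P\mid\prc,\mathrm{pmtn},p_j=1\mid C_{\max}$ within $2-\eps$ on instances of height at most $h$.
\end{theorem}

This is the unit-job form of~\cite[Theorem~3]{JO}. That theorem is stated for moldable jobs and bounded height, and its authors note that the reduction also covers unit jobs with preemption. The reduction adapts that of Bazzi and Norouzi-Fard~\cite{BN}, who obtained the statement above under a hypothesis on layered graphs. We use it only for the next corollary, which follows by applying it with $\eps/2$ and taking $\eta=\eps/4$ in Theorem~\ref{thm:transfer}.

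\begin{corollary}\label{cor:two}
For every $\eps\in(0,1)$ there is a constant $k$ such that $P\mid\prc,p_j=1\mid C_{\max}$ has no polynomial-time $(2-\eps)$-approximation with a $k$-perturbed order-based encoding, unless $\mathrm{P}=\mathrm{NP}$.
\end{corollary}

\section{Greedy-based predictions: An approximation scheme}
\label{sec:ptas}

We now prove the main result. The hidden schedule need not be optimal: the algorithm competes with every schedule that is consistent with the prediction.

\begin{theorem}\label{thm:ptas}
Let $I$ be an instance of $P\mid r_j,\prc\mid C_{\max}$ or $P\mid r_j,\prc\mid\sum w_jC_j$, let $k\ge1$ and let $\eps\in(0,1]$. Given a $k$-perturbed greedy-based encoding $\sigma$ of a hidden feasible schedule $S^*$, we can compute a feasible schedule whose value is at most $1+\eps$ times that of $S^*$, in time
\[
(n\cdot2^k)^{\bigO(\eps^{-2}\log(2/\eps))}\cdot\mathrm{poly}(|I|).
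\]
\end{theorem}

Let $s_j^*$ and $C_j^*$ be the start and completion times in $S^*$, and let $\sigma^*$ be an encoding of $S^*$ within displacement $k$ of $\sigma$. By Section~\ref{sec:prelim}, we may assume that $C_j^*\le U$ for all $j$. Throughout, $E$ and $N$ are the smallest powers of two with
\[
E\ge100/\eps\qquad\text{and}\qquad N\ge4E^2n .
\]
The algorithm finds a shortest path in a graph of states. We define the arcs, then the states that follow $S^*$, and then show that most of these states belong to a small family that we can enumerate.

\subsection{States and transitions}

\begin{definition}[State]
A \emph{state} is a triple $(t,X,f)$ with $t\ge0$, $X\subseteq J$ and $f\in\mathbb{Q}_{\ge0}^X$. A job $j$ is \emph{done} in it if $j\in X$ and $f_j=0$. A feasible schedule of the jobs of $X$ \emph{realizes} the state at time $\tau$ if $\tau\ge t$, the set $X$ is closed under predecessors, and every $j\in X$ finishes by time $\tau+f_j$.
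\end{definition}

Consider states $(t,X,f)$ and $(t',X',f')$ with $\Delta=t'-t>0$, $X\subseteq X'$, and $f_j'=(f_j-\Delta)^+$ for all $j\in X$. If $X=X'$, we join them by an arc of length $\Delta$. Otherwise, let
\[
H=\{j\in X:f_j'>0\},\qquad A=\{j\in X'\setminus X:f_j'=0\},\qquad B=\{j\in X'\setminus X:f_j'>0\}.
\]
We join them by an arc of length $4\Delta$ if the following conditions hold.
\begin{enumerate}[label=(\roman*)]
\item Every $j\in A\cup B$ has $r_j\le t'$, and all its predecessors are done in $(t',X',f')$.
\item $|H|+|B|\le m$, and $p_j\le\Delta+f_j'$ for every $j\in B$.
\item $\sum_{j\in A}p_j\le(m-|H|)\Delta$, and every chain in $A$ has total processing time at most $\Delta$.
\end{enumerate}
These conditions can be tested in polynomial time. A job that is done at the tail of an arc is also done at its head.

\begin{lemma}\label{lem:sound}
If a schedule realizes the tail of an arc of length $\lambda$ at time $\tau$, it can be extended in polynomial time to a schedule that realizes the head at time $\tau+\lambda$.
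\end{lemma}

\begin{proof}
Every $j\in X$ finishes by $\tau+f_j\le\tau+\Delta+f_j'$, which settles the case $X=X'$. In the other case, the only jobs of $X$ that may be unfinished at time $\tau+\Delta\ge t'$ are those of $H$. By~(i), all new jobs are released by then, and their predecessors lie in $(X\setminus H)\cup A$. Starting at time $\tau+\Delta$, run list scheduling on $A$ with $m-|H|$ machines. By~(iii), it ends by time $\tau+3\Delta$. At that time start all jobs of $B$. By~(ii), there are enough machines, and each $j\in B$ finishes by $\tau+4\Delta+f_j'$.
\end{proof}

\subsection{Rounding the hidden schedule}

The objects in this subsection are used only in the analysis. Stretch the start times to $s_j=(1+2/E)s_j^*$. Let $X(t)=\{j:s_j<t\}$, and for an interval $Q$ let $\nu(Q)$ be the number of jobs with $s_j\in Q$. Let $P_c$ be the set of the first $c$ jobs of $\sigma$, with $P_c=\emptyset$ for $c\le0$ and $P_c=J$ for $c\ge n$. Since $X(t)$ is a prefix of $\sigma^*$,
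\begin{equation}\label{eq:sandwich}
P_{|X(t)|-k}\subseteq X(t)\subseteq P_{|X(t)|+k}.
\end{equation}
Thus $X(t)$ is determined by its size and $2k$ further bits.

\paragraph{Markers.}
A \emph{scale} is a power of two, possibly smaller than $1$. For a scale $u$ and an integer $i$, we assign a \emph{marker} $M_{u,i}\subseteq J$ to the \emph{cell} $Q=[iu,(i+1)u)$.
\begin{itemize}
\item If $i\ge1$ and $\nu(Q)\ge4k$, the cell is \emph{dense}. Let $e$ be the integer with $2^e\le\nu(Q)/2<2^{e+1}$, let $c$ be the smallest multiple of $2^e$ that is at least $|X(iu)|+k$, and set $M_{u,i}=P_c$.
\item Otherwise, set $M_{u,i}=X(iu)$. In particular, $M_{u,i}=\emptyset$ for $i\le0$.
\end{itemize}
In a dense cell, $c\le|X(iu)|+k+\nu(Q)/2\le|X((i+1)u)|-k$. So in both cases, by~\eqref{eq:sandwich},
\begin{equation}\label{eq:marker}
X(iu)\subseteq M_{u,i}\subseteq X((i+1)u).
\end{equation}
The more jobs start in a dense cell, the fewer significant bits the size of its marker has.

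\paragraph{Rounded completion times.}
The \emph{scale of job $j$} is the scale $u_j$ with $Eu_j\le p_j<2Eu_j$. Let $i_j$ be the least $i$ with $j\in M_{u_j,i}$, and define
\[
d_j=(i_j+1)u_j+p_j .
\]
By~\eqref{eq:marker}, $(i_j-1)u_j\le s_j<(i_j+1)u_j$. Therefore
\begin{equation}\label{eq:d}
s_j+p_j<d_j\le s_j+p_j+2u_j\le(1+2/E)\,C_j^*.
\end{equation}
The interval $[s_j,d_j)$ thus lies inside the stretched copy of $[s_j^*,C_j^*)$. Consequently, no point lies in more than $m$ of these intervals, and $d_i\le s_j$ whenever $i\prec j$. The \emph{true state} at time $t$ is
\[
Z(t)=(t,X(t),f),\qquad\text{where } f_j=(d_j-t)^+ .
\]

\begin{lemma}\label{lem:arcs}
For all rationals $0\le t<t'$ there is an arc from $Z(t)$ to $Z(t')$. Its length is $t'-t$ if $\nu([t,t'))=0$, and $4(t'-t)$ otherwise.
\end{lemma}

\begin{proof}
Only (i)--(iii) need checking. A job $j\in A\cup B$ has $r_j\le s_j<t'$, and each of its predecessors $i$ has $d_i\le s_j<t'$. This gives~(i). The intervals $[s_j,d_j)$ of the jobs of $H\cup B$ all contain $t'$, and every $j\in B$ has $p_j\le d_j-t=\Delta+f_j'$. This gives~(ii). Finally, the intervals of the jobs of $H$ cover $[t,t')$, while those of the jobs of $A$ lie inside it. This gives~(iii).
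\end{proof}

\subsection{Most true states have short descriptions}

An \emph{epoch} is an interval $[T,2T)$, where $T$ ranges over the powers of two from $1/E$ up to the first one that is at least $2U$. Its \emph{checkpoints} are the $N$ multiples of $T/N$ that it contains. Time $0$ is also a checkpoint.

\begin{lemma}\label{lem:code}
There are a bound $\Lambda=\bigO\big(E^2\log E\cdot(k+\log n)\big)$ and a polynomial-time decoder with the following property. The decoder receives $I$, $\sigma$, $k$, $E$, a checkpoint $t$ and a bit string, and it outputs a state or rejects. In each epoch, for all but at most $2N/E$ checkpoints $t$, some string of at most $\Lambda$ bits makes it output $Z(t)$.
\end{lemma}

\begin{proof}
Fix an epoch $[T,2T)$ and let $g=T/N$. A scale $u$ is \emph{small} if $u\le g$, \emph{large} if $u>T/E$, and \emph{medium} otherwise. There are at most $\log N$ medium scales.

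Discard every checkpoint $t$ with $s_j<t<d_j$ for some job $j$ of small scale. By~\eqref{eq:d}, such a job has $d_j-s_j<(2E+2)g$, so at most $(2E+2)n\le N/E$ checkpoints are discarded. Let $t$ be one of the others. All jobs of $X(t)$ with a small scale have $f_j=0$. We describe a string that specifies the rest of $Z(t)$; the decoder parses this format.

\paragraph{What must be specified.}
The string begins with $X(t)$, which takes $\bigO(k+\log n)$ bits. Let $j\in X(t)$ have scale $u$, and put $i_0=\lfloor t/u\rfloor$. By~\eqref{eq:marker}, $i_j\le i_0+1$. If $i_j\le i_0-2E-1$, then $d_j\le t$ and $f_j=0$. Hence $f_j$ is determined by the \emph{index} $\max\{i_j,\,i_0-2E-1\}$, which has $2E+3$ possible values.

The indices of all jobs of scale $u$ in $X(t)$ are in turn determined by the markers $M_{u,i}$ with $i_0-2E-1\le i\le i_0$ and $i\ge1$. We call their cells \emph{relevant}. They lie inside the window
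\[
W_u=[t-4Eu,\;t+4Eu).
\]

\paragraph{Large scales.}
A scale $u$ has at most $2T/u$ relevant cells, so the large scales have at most $2E$ in total. We write each of their markers in full, using $\bigO(E(k+\log n))$ bits altogether.

\paragraph{Medium scales.}
Let $n_u=\nu(W_u)$ and $\beta_u=\lceil\log(1+n_u)\rceil$. The numbers $\beta_u$ are non-decreasing in $u$, so writing the first of them and the successive differences in unary takes $\bigO(\log N)$ bits. Call $u$ \emph{quiet} if $n_u<8k$, and \emph{busy} otherwise. We record this with one bit per scale.

Suppose that $j\in X(t)$ has a quiet scale $u$ and $f_j>0$. By~\eqref{eq:d}, $s_j>t-(2E+2)u$, so $j$ is among the last $8k$ jobs of $X(t)$ in $\sigma^*$. Its position in $\sigma$ therefore lies in $(|X(t)|-9k,\,|X(t)|+k]$. We write the index of every job of $X(t)$ that has a quiet scale and lies in these positions. This handles all quiet scales together with $\bigO(k\log E)$ bits.

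For a busy scale $u$, we write the marker $M$ of each relevant cell $Q$, preceded by one bit that says whether $Q$ is dense. Define
\[
\varphi(x)=\log(1+x)+\min\{x,8k\}.
\]
Both summands are non-decreasing, and $\varphi(0)=0$. We claim that
\begin{equation}\label{eq:cost}
\bigO\big(1+\varphi(n_u)-\varphi(\nu(Q))\big)
\end{equation}
bits suffice for $M$. Since $Q\subseteq W_u$, \eqref{eq:marker} shows that $|M|$ and $|X(t)|$ differ by at most $n_u<2^{\beta_u}$.
\begin{itemize}
\item If $Q$ is dense, then $M=P_c$ with $c$ a multiple of $2^e$. We write $\beta_u-e$ in unary, followed by the integer $c/2^e-\lfloor|X(t)|/2^e\rfloor$, whose absolute value is at most $2^{\beta_u-e}+1$. This takes $\bigO(1+\beta_u-e)$ bits, and $0\le\beta_u-e\le\log(1+n_u)-\log(1+\nu(Q))+4$.
\item If $Q$ is not dense, we write $|M|-|X(t)|$ and the $2k$ bits left open by~\eqref{eq:sandwich}. This takes $\bigO(\beta_u+k)$ bits. Since $\nu(Q)<4k$ and $n_u\ge8k$,
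\[
\varphi(n_u)-\varphi(\nu(Q))\ge\log(1+n_u)+8k-\log(4k)-4k\ge\log(1+n_u)+2k .
\]
\end{itemize}
This proves~\eqref{eq:cost}.

Now cut $W_u$ into $16E$ intervals of length $u/2$. Every relevant cell contains one of them, and different cells contain different ones. The whole string therefore has length $\bigO(E(k+\log N)+\Psi(t))$, where
\[
\Psi(t)=\sum_{u\text{ medium}}\ \sum_{i=-8E}^{8E-1}\Big(\varphi\big(\nu([t-4Eu,\,t+4Eu))\big)-\varphi\big(\nu([t+\tfrac{iu}2,\,t+\tfrac{(i+1)u}2))\big)\Big).
\]
All terms of this sum are nonnegative.

\paragraph{Averaging over the epoch.}
For $t<2T$ and medium $u$, all these intervals end before $6T$. So $\Psi$ is unchanged on the epoch if we replace $\nu$ by the function $\nu'$ that counts only jobs with s_j<6T$. With this replacement, define $\Psi(t)$ for all $t\in g\mathbb{Z}$ by the same formula; it is still nonnegative. Put
\[
a(x)=\sum_{t\in g\mathbb{Z}}\varphi\big(\nu'([t,t+x))\big).
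\]
Only $t\in(-x,6T)$ contribute, so $0\le a(x)\le14N\varphi(n)$ for $x\le8T$. For medium $u$, the shifts $iu/2$ and $4Eu$ are multiples of $g$. Hence
\[
\sum_{t\in g\mathbb{Z}}\Psi(t)=16E\sum_{u\text{ medium}}\big(a(8Eu)-a(u/2)\big)\le16E\cdot\log(16E)\cdot14N\varphi(n).
\]
Indeed, the medium scales are consecutive powers of two, so the sum telescopes and leaves at most $\log(16E)$ positive terms, each with argument at most $8T$.

By Markov's inequality, at most $N/E$ checkpoints of the epoch have $\Psi(t)>224E^2\log(16E)\varphi(n)$, and we discard these too. Since $\varphi(n)=\bigO(k+\log n)$ and $\log N=\bigO(\log E+\log n)$, every remaining checkpoint has a string of the claimed length.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ptas}}

\paragraph{The algorithm.}
Run the decoder on every positive checkpoint and every string of at most $\Lambda$ bits. The resulting states, together with $Z(0)=(0,\emptyset,\emptyset)$, are the nodes of an acyclic graph with the arcs defined above. For the makespan, the cost of an arc is its length. For the total weighted completion time, it is its length times the total weight of the jobs that are not done at its tail. We find a cheapest path from $Z(0)$ to a state in which all jobs are done, and turn it into a schedule by Lemma~\ref{lem:sound}. There are $\bigO(N\log(EU)\cdot2^\Lambda)$ nodes, which gives the stated running time.

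For any such path, let $\tau_j$ be its length up to the first state in which $j$ is done. By Lemma~\ref{lem:sound}, the resulting schedule is feasible and has $C_j\le\tau_j$. If the path stops as soon as all jobs are done, its cost is $\max_j\tau_j$ or $\sum_jw_j\tau_j$, respectively. It thus suffices to exhibit one path with $\tau_j\le(1+\eps)C_j^*$ for all $j$.

\paragraph{A cheap path.}
Call a checkpoint $t$ \emph{good} if $Z(t)$ is a node. By Lemma~\ref{lem:arcs}, the true states of the good checkpoints, in increasing order of time, form a path starting at $Z(0)$.

Cut each epoch $[T,2T)$ at its checkpoints into $N$ \emph{steps}, and regard $[0,1/E)$ as one more step. A step is \emph{slow} if it is $[0,1/E)$, if it contains some $s_j$, or if one of its endpoints is not a good checkpoint. By Lemma~\ref{lem:code}, an epoch has at most $n+4N/E+1\le5N/E$ slow steps. For $t\ge1$, the part of $[0,t)$ covered by slow steps therefore has length at most
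\begin{equation}\label{eq:slow}
\frac1E+\sum_{T\le t}\frac{5T}E\le\frac{11t}E .
\end{equation}
If an arc of the path spans several steps, all of them are slow. If it spans one step that is not slow, its length is that of the step. So the length of the path up to a good checkpoint $t\ge1$ is at most $t+3\cdot11t/E$.

Fix a job $j$, and let $t$ be the first good checkpoint with $t\ge d_j$. It exists because $d_j\le2U$ and the last epoch contains a good checkpoint. Job $j$ is done in $Z(t)$, and $t\ge d_j>1$. If $[d_j,t)$ meets several steps, all of them are slow; otherwise its length is at most $t/N$. In both cases $t-d_j\le11t/E$, using~\eqref{eq:slow} in the first. With~\eqref{eq:d} and $E\ge100$, we obtain
\[
\tau_j\le\Big(1+\frac{33}E\Big)t\le\frac{(1+33/E)(1+2/E)}{1-11/E}\,C_j^*\le\Big(1+\frac{100}E\Big)C_j^*\le(1+\eps)C_j^* .
\]
This completes the proof.\qed

\medskip
Braverman and Mossel~\cite{BM} proved the following for every constant $\gamma>0$. Suppose that each pair of elements of a hidden ordering is compared once, and that the answers are independently correct with probability $1/2+\gamma$. Then, with high probability, one can compute in polynomial time an ordering in which every element is displaced by $\bigO(\log n)$ positions. Using this ordering as the prediction, as is done in~\cite{perm,source}, gives the following.

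\begin{corollary}\label{cor:noisy}
Fix $\eps,\gamma>0$. Suppose that for every pair of jobs we are told which comes first in a fixed greedy-based encoding of an optimal schedule, with the answers independently correct with probability $1/2+\gamma$. Then, with high probability, a $(1+\eps)$-approximate schedule for $P\mid r_j,\prc\mid C_{\max}$ or $P\mid r_j,\prc\mid\sum w_jC_j$ can be computed in polynomial time.
\end{corollary}

\section{Limitations of greedy-based predictions}
\label{sec:limits}

The hardness proved in~\cite{source} for greedy-based encodings is weak NP-hardness, so it leaves room for a fully polynomial approximation scheme. The next theorem excludes one unless $\mathrm{P}=\mathrm{NP}$, even for independent jobs. The reduction of~\cite{source} uses an adjacent swap to choose between two machines. Ours, given in Appendix~\ref{app:strong}, arranges such swaps into a sorting network.

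\begin{theorem}\label{thm:strong}
$P\mid\mid C_{\max}$ with a $1$-perturbed greedy-based encoding of an optimal schedule is strongly NP-hard.
\end{theorem}

The dependence on $k$ cannot be made polynomial either. For every fixed $\delta>0$, padding the instances of Theorem~\ref{thm:43} shows that an $n^\delta$-perturbed greedy-based encoding allows no ratio below $4/3$ for $P\mid\prc\mid C_{\max}$, unless $\mathrm{P}=\mathrm{NP}$. The details are at the end of Appendix~\ref{app:43}.

\section{Conclusion}
\label{sec:conclusion}

Which prediction is the useful one depends on the goal. For exact optimization with independent jobs, it is the order-based encoding~\cite{source}. For approximation under precedence constraints, that encoding leaves the factor $2$ in place, while a noisy start-time order gives $1+\eps$.

Two questions remain. The first is whether Theorem~\ref{thm:ptas} can be achieved in time $f(k,\eps)\cdot\mathrm{poly}(|I|)$. The second concerns Section~\ref{sec:order}, whose lower bounds are for worst-case perturbations. We do not know whether they persist when the algorithm also sees independent noisy comparisons of the order-based encoding.

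\appendix

\section{Proof of Theorem~\ref{thm:43}}
\label{app:43}

We reduce from $3$-SAT, using three completely filled slots as in~\cite{LRK}. Let the formula have $v\ge2$ variables and $c$ clauses.

\paragraph{Construction.}
A \emph{term} is a set of literals, read as their conjunction. We form the following triples of terms.
\begin{itemize}
\item For each literal $\ell$ and each variable $y$ other than that of $\ell$, take $c+1$ copies of the triple $(\{\neg\ell\},\{\ell,y\},\{\ell,\neg y\})$.
\item For each clause $\ell_1\vee\ell_2\vee\ell_3$, take the triple $(\{\ell_1\},\{\neg\ell_1,\ell_2\},\{\neg\ell_1,\neg\ell_2,\ell_3\})$.
\end{itemize}
Under any truth assignment, a triple of the first kind has exactly one true term. A triple of the second kind has one if its clause is satisfied, and none otherwise. The number of triples is $q=2v(v-1)(c+1)+c$.

Create a job for each of the $2v$ literals and for each of the $3q$ terms. A term job is preceded by the jobs of its literals. Add sets $D_1,D_2,D_3$ of $2q$, $q$ and $v$ dummy jobs, where all of $D_1$ precedes all of $D_2$, which precedes all of $D_3$. There are $m=v+2q$ machines and exactly $3m$ jobs.

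\paragraph{The predicted order.}
The ordering $\sigma$ is a concatenation of groups, in which $d_i$ and $d_i'$ stand for jobs of $D_i$ not used elsewhere. Each variable $x$ gives a group $(x,\neg x,d_3)$, meant for one machine. Each triple $(A_1,A_2,A_3)$ gives a group $(d_1,d_2,A_1,d_1',A_2,A_3)$, meant for two machines with three jobs each.

\paragraph{If the formula is satisfiable, the optimum is $3$.}
Fix a satisfying assignment. In each variable group put the true literal first, and in each triple group exchange the true term with $A_2$. Run every machine without idle time. All literal jobs finish by slot $2$, the terms in slot $2$ have all their literals in slot $1$, and $D_i$ occupies slot $i$. This schedule is feasible and optimal, and no job has moved by more than two positions.

\paragraph{If the optimum is $3$, the formula is satisfiable.}
In a schedule of makespan $3$, all slots are full and $D_i$ occupies slot $i$. Every term job has a predecessor and every literal job has a successor. So slot $1$ contains a set $S$ of exactly $v$ literals, and slot $2$ contains the other $v$ literals and exactly $q$ terms. These $q$ terms are subsets of $S$.

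Let $z_x=|S\cap\{x,\neg x\}|$, so that $\sum_xz_x=v$. The number of terms of the first kind contained in $S$ is
\[
(c+1)\sum_{x\neq y}(z_x+z_xz_y)=(c+1)\Big(v(v-1)+v^2-\sum_xz_x^2\Big),
\]
where the first sum is over ordered pairs. If some $z_x\neq1$, then $\sum_xz_x^2\ge v+2$, and $S$ contains at most $(c+1)(2v(v-1)-2)+3c=q-2$ terms in total, a contradiction. Hence $S$ is a truth assignment. It makes $q$ terms true, and at most one in each triple, so it satisfies every clause.

\paragraph{The prediction is valid for unsatisfiable formulas.}
In this case the optimum is at least $4$. Follow $\sigma$ exactly, but run $A_2$ and $A_3$ in slots $3$ and $4$ in each triple group. This schedule is feasible with makespan $4$, so $\sigma$ itself encodes an optimal schedule.\qed

\paragraph{The padded instances of Section~\ref{sec:limits}.}
Add $M$ jobs to each $D_i$, and add $M$ machines. The counting above is unchanged. Predict the order $D_1$, literal jobs, $D_2$, term jobs, $D_3$. If the formula is satisfiable, an optimal schedule has the greedy-based encoding $D_1$, true literals, false literals, $D_2$, true terms, false terms, $D_3$. The displacement is at most $2v+3q$, which is at most $n^\delta$ for a polynomially large $M$. An algorithm with ratio below $4/3$ would then return a schedule of makespan $3$, which exists only for satisfiable formulas.

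\section{Proof of Theorem~\ref{thm:strong}}
\label{app:strong}

We reduce from Numerical $3$-Dimensional Matching. We are given positive integers $a_u,b_u,c_u$ for $u\in\{1,\dots,q\}$, with total sum $\Sigma$. Consider the arrangements of these numbers into $q$ triples, each with one number of each kind, and let $\mu$ be the smallest possible value of the largest triple sum. Deciding whether $\mu=\Sigma/q$ is strongly NP-hard~\cite{GJ}.

\paragraph{Construction.}
Let $z=q+1$, $R=2q+1$ and $K=\Sigma+1$. Set $h_0(u)=h_R(u)=0$, and $h_r(u)=\lfloor(u+(r\bmod2))/2\rfloor$ for $0<r<R$. In this range, $h_r$ groups the indices as $\{1,2\},\{3,4\},\dots$ for odd $r$, and as $\{1\},\{2,3\},\dots$ for even $r$.

There are $q$ machines and a job $(r,u)$ for all $1\le r\le R$ and $1\le u\le q$. Its processing time is $K\omega_{r,u}+y_{r,u}$, where
\[
\omega_{r,u}=z^3\big(z+h_r(u)-h_{r-1}(u)\big)+e_r,\qquad
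(e_r,y_{r,u})=\begin{cases}(1,a_u)&\text{if }r=1,\\(z,b_u)&\text{if }r=q+1,\\(z^2,c_u)&\text{if }r=R,\\(0,0)&\text{otherwise.}\end{cases}
\]
These numbers are positive and polynomially bounded in $q$ and $\Sigma$. The ordering $\sigma$ is lexicographic in $(r,u)$. The values $\omega_{r,u}$ sum to $q\Omega$, where $\Omega=z^4R+1+z+z^2$. We show that $\OPT=K\Omega+\mu$ and that $\sigma$ is a valid prediction.

\paragraph{Lower bound.}
If the values $\omega_{r,u}$ on some machine sum to more than $\Omega$, its load is at least $K\Omega+K>K\Omega+\mu$. Otherwise they sum to exactly $\Omega$ on every machine. Reading this sum modulo $z^3$ in base $z$ shows that each machine has exactly one job with $r=1$, one with $r=q+1$ and one with $r=R$. The makespan is then at least $K\Omega+\mu$.

\paragraph{An optimal schedule close to $\sigma$.}
Odd--even transposition sort realizes any permutation of $q$ elements in $q$ alternating rounds of swaps within the above groups~\cite[Section~5.3.4]{knuth}. Applying it twice, we obtain permutations $\pi_1,\dots,\pi_R$ such that $h_r(\pi_{r+1}(i))=h_r(\pi_r(i))$ for all $i$ and $0<r<R$, and such that the triples $(a_{\pi_1(i)},b_{\pi_{q+1}(i)},c_{\pi_R(i)})$ attain $\mu$.

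Let machine $i$ run the jobs $(1,\pi_1(i)),\dots,(R,\pi_R(i))$ in this order without idle time. The terms $h_r$ telescope, so its load after $r\ge1$ jobs is $Kz^3(rz+h_r(\pi_r(i)))$ plus a nonnegative remainder of at most $K(1+z+z^2)+\Sigma<Kz^3$. Its final load is $K\Omega$ plus the sum of its triple. The makespan is thus $K\Omega+\mu$, which is optimal.

In this schedule, the start time $s$ of job $(r+1,u)$ satisfies $\lfloor s/(Kz^3)\rfloor=rz+h_r(u)$. Since $h_r(u)<z$, this quantity is non-decreasing along $\sigma$. The jobs with $r=0$ all start at time $0$, and each other value is shared by at most two consecutive jobs. Sorting by start time, with ties broken by $\sigma$, therefore moves every job by at most one position.\qed

\end{document}
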